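\documentclass[12pt]{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{Pr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title[Optimal control of a finite dam]{Optimal control of a finite dam\\ with spectrally positive L\'evy input\\ and convex nonincreasing water costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the choice of a constant release rate for a dam of finite capacity. Shortage and overflow are penalized, and the cost of water depends on the level. The input is a L\'evy process with finite mean and no negative jumps. We prove that if the water cost is continuous, convex and nonincreasing, then the long-run cost is a strictly convex function of the overflow rate. Hence the optimal release rate is unique, for every such input and every capacity.

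The result is sharp in two senses. A given input yields uniqueness for all continuous nonincreasing costs and all penalties if and only if it is Brownian. A smooth nondecreasing cost of unused capacity yields uniqueness for all inputs, capacities and penalties if and only if it is convex.

For Abramov's discrete dam with convex nonincreasing costs, we prove the analogous convexity at every capacity when the normal service times are exponential. For general service times we prove uniqueness in the large-dam limit, under a heavy traffic condition that allows infinite variance. The main tool is an inequality for sums of independent random variables with a log-concave distribution function.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Description of the models and of the control problem}\label{S:models}
A dam that releases water quickly is often empty, and one that releases it slowly often floods. Between these extremes, water is cheaper when the level is higher. We study the release rate that balances the three costs, in two models.

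\smallskip
\emph{The continuous dam.} The cumulative input $X_t$ is a nondeterministic L\'evy process without negative jumps and with finite mean $m=\E X_1$. These are standing assumptions. They cover compound Poisson input with any positive jumps of finite mean, as well as gamma, Brownian and spectrally positive stable input of index greater than one. Water is released at a constant rate $\mu$, and the capacity is $L>0$. The level is
$$
V_t=V_0+X_t-\mu t+Y_1(t)-Y_2(t)\in[0,L].
$$
Here the cumulative shortage $Y_1$ increases only when $V_t=0$, and the cumulative overflow $Y_2$ only when $V_t=L$. Let $\ell_k=\lim_{t\to\infty}\E Y_k(t)/t$, and let $V$ have the stationary distribution of the level. The control parameter is $C=m-\mu$. Given penalties $j_1,j_2>0$ and a continuous water cost $c$ on $[0,L]$, we minimize
\begin{equation}\label{I}
I(C)=j_1\ell_1+j_2\ell_2+H,\qquad H=\E c(V).
\end{equation}

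\smallskip
\emph{The discrete dam.} This is the model of Abramov \cite{A18}. Batches of water units arrive at Poisson rate $\lambda$. The batch size $\varsigma\ge1$ has generating function $\widehat R(z)$ and finite mean, and now $m=\lambda\E\varsigma$. Units are served one at a time. A service is \emph{normal}, with distribution $B_1$, if it opens a busy period or if the preceding departure left at most $L$ units. Other services have distribution $B_2$. Let $1/\mu_k$ be the mean of $B_k$, put $\rho_k=m/\mu_k$, and assume $\rho_2<1$.

In the stationary regime, let $p_1$ be the probability that the dam is empty and $p_2$ the probability that a $B_2$-service is in progress. For $1\le i<L$, let $q_i$ be the probability of level $i$. Let $q_L$ be the probability that a normal service is in progress at level $L$ or higher. This convention makes $p_1+p_2+\sum_{i=1}^Lq_i=1$, as required in \cite{A18}. The distribution $B_1$ is controlled, and the objective function is
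\begin{equation}\label{J}
J=p_1J_1+p_2J_2+\sum_{i=1}^Lc_iq_i .
\end{equation}

\subsection{Motivation, discussion of the results and related literature}
Abramov studied \eqref{J} first without water costs \cite{A07} and then with them \cite{A18}. The second paper asks how the structure of the water costs affects the optimal solution, and in particular whether that solution is unique. It regards a fixed capacity as very hard to treat and lets $L\to\infty$. Its Theorem 3.7 asserts uniqueness in the limit for all nonincreasing costs, under third moment assumptions and a condition of Cram\'er type.

The difficulty is that the mean water cost is bounded, while $C$ is unbounded in the limit problem. So this cost cannot be convex in $C$ unless it is constant. The uniqueness argument of \cite[Section 7.2]{A18} uses such convexity, and therefore has a gap even in the limit.

Known convexity results do not fill the gap. With unlimited capacity, mean waiting times and workloads are convex in the service rate; see Weber \cite{W} and, for L\'evy input, Mathijsen \cite{M}. With finite capacity, convexity is known for the \emph{losses}. Harel \cite{H} treats the Erlang formula, and Kumaran, Mandjes and Stolyar \cite{KMS} prove that fluid loss is jointly convex in the capacity and the release rate. This takes care of the first two terms of \eqref{I}, but not the third.

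Among related storage problems, Abdel-Hameed \cite{AH} evaluates the costs of two-level release policies for finite L\'evy dams. Baurdoux and Yamazaki \cite{BY} optimize two reflecting barriers at a fixed drift. Jacobovic and Kella \cite{JK} optimize output rates without a capacity limit. Convexity after a change of variables is known as hidden convexity; see Fatkhullin, He and Hu \cite{FHH} and, for queues, Chen, Xin and Zhao \cite{CXZ}. We know of no earlier uniqueness theorem for \eqref{I} with general input and a level-dependent cost.

We answer the following questions.

\smallskip
$\bullet$ \emph{Is the optimal release rate unique at a fixed capacity?} It is, if the water cost is convex and nonincreasing, and in particular if it is linear. The objective function is then strictly convex in the overflow rate. Theorem \ref{T1} proves this for every continuous dam. Theorem \ref{T2} is the analogue for the discrete dam with exponential $B_1$.

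\smallskip
$\bullet$ \emph{Is monotonicity of the costs enough?} For the continuous dam it is enough exactly when the input is Brownian (Theorem \ref{T3}). For continuous cost profiles, the uniqueness asserted in \cite{A18} is therefore correct, and second moment assumptions suffice. It fails for every stable limit of index $\alpha\in(1,2)$, where convexity of the costs restores it (Theorem \ref{T4}).

\smallskip
Theorem \ref{T1} also applies to inventories. The unused capacity $L-V_t$ is the stock of a finite warehouse with constant production and lost sales. So every continuous, convex, nondecreasing holding cost has a mean that is convex in the rate of lost sales. For constant-order policies without a storage limit, see Xin and Goldberg \cite{XG}.

We consider only constant release rates in the normal state. For the discrete dam with nonexponential $B_1$, our results are asymptotic.

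\subsection{Organization of the paper}
Section \ref{S:method} gives a common representation of the two models, and Section \ref{S:main} states the theorems. Section \ref{S:ineq} presents the central inequality, which Section \ref{S:obj} turns into convexity. Section \ref{S:sol} solves the control problem, and Section \ref{S:lin} treats linear costs. The longer proofs are collected in Section \ref{S:proofs}.

\section{Methodology of analysis}\label{S:method}
The method uses two properties of the stationary level. Its distribution function is log-concave. Also, before normalization its transform has the form $1/(\kappa(s)-C)$, where $\kappa$ does not depend on $C$.

\subsection{The continuous dam and its characteristics}
Let $\sigma^2$ be the Gaussian coefficient of $X$, and let $\bar\nu(y)$ be the rate of jumps larger than $y$. Then $\log\E\e^{-s(X_1-\mu)}=s(\kappa(s)-C)$, where
\begin{equation}\label{kappa}
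\kappa(s)=\frac{\sigma^2s}{2}+\kappa_0(s),\qquad
\kappa_0(s)=\int_0^\infty(1-\e^{-sy})\bar\nu(y)\,\dd y .
\end{equation}
The function $\kappa$ is increasing and concave, and $\kappa_0(s)=o(s)$ as $s\to\infty$.

Put $\overline C=\kappa(\infty)\in(0,\infty]$. If $\overline C<\infty$ and $C\ge\overline C$, the net input is nondecreasing, so that $V=L$, $\ell_1=0$ and $\ell_2=C$. It is therefore enough to minimize over
$$
\mathcal C=\{C\in\mathbb R:\ C\le\overline C\}.
$$
For compound Poisson input, this is the set of release rates $\mu\ge0$.

The next lemma collects known facts.

\begin{lem}\label{L:scale}
Let $C<\overline C$. There is a function $W_C$, zero on $(-\infty,0)$ and continuous and strictly increasing on $[0,\infty)$, such that for large $s$
\begin{equation}\label{LT}
\int_{[0,\infty)}\e^{-sx}\,\dd W_C(x)=\frac1{\kappa(s)-C}.
\end{equation}
It is positive and log-concave on $(0,\infty)$. With $K=L$ and $0\le x\le K$,
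\begin{equation}\label{stat}
\PP\{V\le x\}=\frac{W_C(x)}{W_C(K)},\qquad
\ell_1=\frac1{W_C(K)},\qquad \ell_2=C+\ell_1 .
\end{equation}
If $C>0$ and $\Phi=\kappa^{-1}(C)$, then
\begin{equation}\label{tilt}
W_C(x)=\frac{\e^{\Phi x}\,\widetilde W(x)}{\Phi\kappa'(\Phi)},\qquad
1-\e^{-\Phi x}\le\widetilde W(x)\le1,
\end{equation}
where $\widetilde W$ is nondecreasing.
\end{lem}

Here $W_C$ is the scale function of $\mu t-X_t$; see \cite[Chapter 8]{Ky}. It is log-concave because its logarithmic derivative at $x$ is the rate of excursions higher than $x$. In \eqref{tilt}, $\widetilde W$ is the survival probability after the Esscher transform, and the lower bound is Lundberg's inequality.

For the law of $V$, see \cite[Section XIV.3]{As} and \cite{P}. The rates follow from \cite[Theorem 1]{APP} by letting the discount rate tend to zero. With bounded variation they also follow, for any jump measure, from $\ell_1=(\overline C-C)\PP\{V=0\}$ and $W_C(0)=1/(\overline C-C)$.

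As $C\uparrow\overline C$ we have $\Phi\to\infty$, and \eqref{tilt} gives
\begin{equation}\label{end}
\PP\{V\le x\}\le\e^{-\Phi(L-x)},\qquad \ell_1=O(\Phi\e^{-\Phi L}).
\end{equation}
Thus $\ell_1$, $\ell_2$ and $H$ are continuous at $\overline C$ when it is finite.

\subsection{The discrete dam and its characteristics}\label{S:disc}
Let $\widehat B_1$ be the Laplace--Stieltjes transform of $B_1$, and put $f(z)=\widehat B_1(\lambda-\lambda\widehat R(z))$. Let $t_k=\PP\{\varsigma>k\}/\E\varsigma$ and $t(z)=\sum_{k\ge0}t_kz^k$. As in Tak\'acs \cite{T} and in \cite{A18}, define $Q_n$ by
$$
Q(z)=\sum_{n\ge0}Q_nz^n=\frac{f(z)}{f(z)-z},
\qquad\text{and put}\quad \widetilde Q_L=\sum_{k=0}^Lt_kQ_{L-k}.
$$

\begin{lem}\label{L:queue}
For $0\le n\le L$, the stationary probability that the level is at most $n$ equals $p_1Q_n$. Moreover,
\begin{equation}\label{bal}
1-p_2=p_1(1+\rho_1\widetilde Q_L),\qquad
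m=\mu_1(1-p_1-p_2)+\mu_2p_2,
\end{equation}
and consequently
\begin{equation}\label{p12}
p_1=\frac{1-\rho_2}{1+(\rho_1-\rho_2)\widetilde Q_L},\qquad
(\rho_1-\rho_2)p_2=\rho_2(\rho_1-1+p_1).
\end{equation}
\end{lem}

\begin{proof}
Let $P_n$ be the probability of level $n$, and let $d_n$ be the rate of departures that leave $n$ units. Write $P(z)$ and $d(z)$ for their generating functions. Equating the rates of crossings between $n$ and $n+1$ gives $d(z)=m\,t(z)P(z)$. In particular, $d_0=\lambda p_1$.

Services begin at level $k\ge1$ at rate $d_k+d_0\PP\{\varsigma=k\}$, and they are normal if $k\le L$. A departure that leaves $n-1$ units ends a service that began at some level $k\le n$ and saw $n-k$ units arrive. Hence, modulo $z^{L+1}$,
$$
z\,d(z)\equiv f(z)\bigl(d(z)-d_0+d_0\widehat R(z)\bigr).
$$
It follows that $d(z)\equiv p_1m\,t(z)(1-z)Q(z)$ and $P(z)\equiv p_1(1-z)Q(z)$. This proves the first claim.

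Normal services begin at rate $d_0+\dots+d_L=p_1m\widetilde Q_L$, which gives the first identity in \eqref{bal}. The second equates inflow and outflow. Solving the two identities gives \eqref{p12}.
\end{proof}

Now let $B_1$ be exponential. Then $1/Q(z)=(1-z)(1-\rho_1zt(z))$, so $Q_{L+1}=1+\rho_1\widetilde Q_L$ and $1-p_2=p_1Q_{L+1}$. Put
$$
K=L+1,\qquad C=m-\mu_1,\qquad W_C(x)=Q_{\lfloor x\rfloor}/\mu_1\quad(x\ge0).
$$
Then \eqref{LT} holds with $\kappa(s)=m(1-\e^{-s}t(\e^{-s}))$ and $\overline C=m$. We \emph{define} $V$, $\ell_1$ and $\ell_2$ by \eqref{stat}. We also put $c(0)=J_1$, $c(i)=c_i$ for $1\le i\le L$, $c(K)=c_L$ and $H=\E c(V)$. Lemma \ref{L:queue} then gives
\begin{equation}\label{persp}
J=(1-p_2)H+J_2p_2,\qquad \ell_2=(\mu_2-m)\frac{p_2}{1-p_2}.
\end{equation}

\begin{lem}\label{L:lc}
If $B_1$ is exponential, then $Q_n$ is strictly increasing and log-concave.
\end{lem}

\begin{proof}
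Set $Q_n=0$ for $n<0$. We have $Q_0=1$ and
\begin{equation}\label{rec}
Q_n-Q_{n-1}=\frac{\lambda}{\mu_1}\,\E(Q_{n-1}-Q_{n-1-\varsigma}),\qquad n\ge1 .
\end{equation}
So $Q_n$ is strictly increasing. Let $x_n=Q_{n-1}/Q_n$ for $n\ge1$, and $x_n=0$ otherwise. Then
$$
\frac1{x_n}=1+\frac\lambda{\mu_1}\bigl(1-\E[x_{n-1}x_{n-2}\cdots x_{n-\varsigma}]\bigr),\qquad n\ge1,
$$
and induction shows that $x_n$ is nondecreasing.
\end{proof}

\section{Main results}\label{S:main}
Throughout, $S_n$ denotes the sum of $n$ independent copies of $V$.

\subsection{Dams of arbitrary capacity}

\begin{thm}\label{T1}
Consider the continuous dam with any capacity $L>0$ and penalties $j_1,j_2>0$. Let $c$ be continuous, convex and nonincreasing.
\begin{enumerate}
\item[(i)] The overflow rate $\ell_2$ is continuous and strictly increasing in $C\in\mathcal C$. As functions of $\ell_2$, the water cost $H$ is convex and the total cost $I$ is strictly convex.
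\item[(ii)] The function $I$ has exactly one minimizer $C^*\in\mathcal C$.
\item[(iii)] For $C<\overline C$, the derivative
\begin{equation}\label{foc}
\begin{aligned}
I'(C)={}&j_2\PP\{S_2>L\}-j_1\PP\{S_2\le L\}\\
&-W_C(L)\,\E[H-c(S_2);\,S_2\le L]
\end{aligned}
\end{equation}
has the sign of $C-C^*$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T2}
Consider the discrete dam with any $L\ge1$ and with exponential $B_1$. Assume that the sequence $J_1,c_1,\dots,c_L$ is convex, nonincreasing and not constant. Then $p_2$ is strictly decreasing in $\mu_1$, and $J$ is a strictly convex function of $p_2$. In particular, $J$ has exactly one minimizer $\mu_1\in[0,\infty]$, where the values at $0$ and $\infty$ are understood as limits.
\end{thm}

\subsection{The structure of costs needed for uniqueness}
For a continuous dam with given $X$, $L$ and $c$, we say that \emph{uniqueness holds} if $I$ has a single minimizer for every choice of $j_1,j_2>0$. We call $c$ \emph{valley-shaped} if, for some $x_0\in[0,L]$, it is nonincreasing on $[0,x_0]$ and nondecreasing on $[x_0,L]$.

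\begin{thm}\label{T3}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $X$ and $L$. Uniqueness holds for all continuous nonincreasing $c$ if and only if $X$ is a Brownian motion with drift. In that case it holds for all continuous valley-shaped $c$.
\item[(ii)] Fix a nondecreasing, twice continuously differentiable function $h$ on $[0,\infty)$. Uniqueness holds with $c(x)=h(L-x)$ for all $X$ and all $L$ if and only if $h$ is convex.
\end{enumerate}
\end{thm}

\subsection{Heavy traffic conditions and the large dam}
We return to the discrete dam. Let $B_1$ be chosen from a family indexed by the load $\rho_1=\rho\in(0,\infty)$, and write $f_\rho$ for $f$. The input and $B_2$ are fixed.

\begin{cond}\label{C1}
There are $\alpha\in(1,2]$ and positive numbers $\varepsilon_L\to0$ such that, for every $s>0$,
$$
\frac{L}{\varepsilon_L}\left[f_\rho\Bigl(1-\frac sL\Bigr)-1+\frac{\rho s}{L}\right]\to s^\alpha
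$$
as $L\to\infty$ and $\rho\to1$ jointly.
\end{cond}

\begin{cond}\label{C2}
As $L\to\infty$, we have $\varepsilon_LJ_k\to j_k>0$ for $k=1,2$, and $\max_i|c_i-c(i/L)|\to0$ for a continuous function $c$ on $[0,1]$.
\end{cond}

\begin{rem}\label{R:cond}
Let $\chi$ be a normal service time, and put $a(u)=\lambda(1-\widehat R(1-u))$. Then
$$
f_\rho(1-u)-1+\rho u=\rho\Bigl(u-\frac{a(u)}m\Bigr)+\E\bigl[\e^{-a(u)\chi}-1+a(u)\chi\bigr].
$$
This shows that Condition \ref{C1} holds in two cases.

(a) Suppose $\E\varsigma^2<\infty$ and, as $\rho\to1$, $\chi^2$ is uniformly integrable and $\E\chi^2$ converges. Then $\alpha=2$ and $\varepsilon_L=v/(2L)$, where
$$
v=m^2\lim_{\rho\to1}\E\chi^2+\E\varsigma^2/\E\varsigma-1 .
$$
The penalties are then of order $L$, as in \cite{A18}, and the moment assumptions are weaker than there.

(b) Suppose the family consists of the rescalings of one distribution, and $f_1(1-u)-1+u$ is regularly varying at $0$ with index $\alpha$. Take $\varepsilon_L=L[f_1(1-1/L)-1+1/L]$. The function $\e^{-x}-1+x$ increases and its quotient by $x^2$ decreases. So replacing $\rho$ by $1$ changes both terms above by a factor that tends to one.
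\end{rem}

Let $I_\alpha$ be the objective function \eqref{I} of the continuous dam with capacity $1$, exponent $\kappa(s)=s^{\alpha-1}$, water cost $c$, and penalties $j_1$ and $j_2\rho_2/(1-\rho_2)$. It is explicit, by \eqref{stat} and
\begin{equation}\label{ML}
W_C(x)=\sum_{n\ge1}\frac{C^{n-1}x^{n(\alpha-1)}}{\Gamma(1+n(\alpha-1))}.
\end{equation}
We call loads $\rho_1(L)$ \emph{asymptotically optimal} if their costs satisfy $J-\inf_{\rho_1}J\to0$.

\begin{thm}\label{T4}
Assume Conditions \ref{C1} and \ref{C2}. Then $\inf_{\rho_1}J\to\min I_\alpha$. Loads $\rho_1(L)$ are asymptotically optimal if and only if $(\rho_1(L)-1)/\varepsilon_L$ is bounded and all its limit points minimize $I_\alpha$.

The minimizer of $I_\alpha$ is unique if $c$ is convex and nonincreasing, or if $\alpha=2$ and $c$ is valley-shaped. For each $\alpha\in(1,2)$, there are a continuous nonincreasing $c$ and $j_1,j_2>0$ for which it is not unique.
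\end{thm}

\section{Inequalities for log-concave distribution functions}\label{S:ineq}
Let $V$ take values in $[0,K]$ and have distribution function $F$. We consider two cases.
\begin{enumerate}
\item[(D)] $K\ge1$ is an integer, $V$ takes the values $0,\dots,K$ with positive probabilities $\pi_0,\dots,\pi_K$, and the sequence $F(0),\dots,F(K)$ is log-concave.
\item[(C)] $F$ is continuous and strictly increasing on $[0,K]$, and log-concave on $(0,K]$. An atom at $0$ is allowed.
\end{enumerate}
Put
\begin{equation}\label{ab}
a_n=\PP\{S_n\le K\},\qquad b_n=\E[c(S_n);\,S_n\le K].
\end{equation}
Note that $0<a_2<1$. By log-concavity, the ratio $\PP\{S_2\le x\}/F(x)=\E F(x-V)/F(x)$ is nondecreasing on the support of $V$. Hence $\PP\{S_2\le x\}\le a_2F(x)$ for $x\le K$. Since $a_3=\PP\{S_2\le K-V\}$ with $V$ independent of $S_2$, we obtain
\begin{equation}\label{easy}
a_3\le a_2^2,\qquad\text{and}\quad b_2\le a_2b_1\ \text{ if $c$ is nonincreasing}.
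\end{equation}

The central step of the paper is the following inequality.

\begin{prop}\label{P:three}
In both cases, if $c$ is continuous, convex and nonincreasing on $[0,K]$, then
\begin{equation}\label{three}
D:=(1-a_2)b_3-(a_2-a_3)b_2+(a_2^2-a_3)b_1\ge0 .
\end{equation}
\end{prop}

Equality can occur for nonconstant $c$. An example is $K=2$, $(\pi_0,\pi_1,\pi_2)=(\frac14,\frac14,\frac12)$ and $c(x)=2-x$.

The monotonicity that gave \eqref{easy} says that $S_2$ dominates $S_1$ in the reversed hazard rate order \cite[Section 1.B]{SS}. To prove \eqref{three}, we show that this order persists when both laws are biased by length.

\begin{lem}\label{L:bias}
In case {\rm(D)}, let $N_k(n)=\E[S_k;\,S_k\le n]$. Then $N_2(n)/N_1(n)$ is nondecreasing in $n=1,\dots,K$.
\end{lem}

Both statements are proved in Section \ref{S:proofs}.

\section{Derivatives of the objective function}\label{S:obj}
This section applies to the continuous dam, which falls under case (C) by Lemma \ref{L:scale}. It also applies to the discrete dam with exponential $B_1$, which falls under case (D) by Lemma \ref{L:lc}. In the latter case we interpolate $c$ linearly.

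\begin{prop}\label{P:der}
On $(-\infty,\overline C)$, the functions $\ell_1$, $\ell_2$ and $H$ are real-analytic in $C$. With $W=W_C(K)$,
\begin{gather}
\ell_1'=-a_2,\qquad \ell_2'=1-a_2,\qquad \ell_2''=2W(a_2^2-a_3),\label{d1}\\
H'=-W(a_2b_1-b_2),\qquad
\frac{\dd^2H}{\dd\ell_2^2}=\frac{2W^2D}{(1-a_2)^3}.\label{d2}
\end{gather}
In particular, $H$ is convex in $\ell_2$ if $c$ is convex and nonincreasing.
\end{prop}

\begin{proof}
For small $|\delta|$, expand $1/(\kappa(s)-C-\delta)$ in a geometric series. By \eqref{LT},
$$
\dd W_{C+\delta}=\sum_{n\ge1}\delta^{n-1}(\dd W_C)^{*n},
$$
with convergence in total variation on $[0,K]$. On this interval, $(\dd W_C)^{*n}$ is $W^n$ times the law of $S_n$. With $z=\delta W$ and $a_1=1$, we get
$$
\ell_1(C+\delta)=\frac{1}{W\sum_{n\ge1}a_nz^{n-1}},\qquad
H(C+\delta)=\frac{\sum_{n\ge1}b_nz^{n-1}}{\sum_{n\ge1}a_nz^{n-1}} .
$$
This proves analyticity, \eqref{d1}, the formula for $H'$, and
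$$
H''=2W^2\bigl(b_3-a_2b_2+(a_2^2-a_3)b_1\bigr).
$$
Substitution into $(H''\ell_2'-H'\ell_2'')/(\ell_2')^3$ gives the second formula in \eqref{d2}. The last claim follows from Proposition \ref{P:three}.
\end{proof}

\section{Solution of the control problem and its properties}\label{S:sol}

\subsection{Existence and uniqueness}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{d1} and \eqref{easy}, $\ell_2$ is strictly increasing and convex in $C$. It is nonnegative on a half-line unbounded below, so it is not affine. Being analytic, it is strictly convex. Hence $C$ is strictly concave in $\ell_2$. By Proposition \ref{P:der},
$$
I=H+(j_1+j_2)\ell_2-j_1C
$$
is strictly convex in $\ell_2$. These properties extend to a finite endpoint $\overline C$ by \eqref{end}. This proves (i).

Since $\ell_1,\ell_2\ge0$ and $\ell_2-\ell_1=C$, we have
\begin{equation}\label{coer}
I(C)\ge\min(j_1,j_2)|C|-\max|c| .
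\end{equation}
So a minimizer exists, and by (i) it is unique. Formula \eqref{foc} follows from \eqref{d1} and \eqref{d2}. Its sign follows from (i) and $\ell_2'>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The sequence $c(0),\dots,c(K)$ of Section \ref{S:disc} is convex and nonincreasing. So $H$ is convex and analytic in $\ell_2$. We check that it is not affine.

By \eqref{rec}, $\PP\{V=n-1\}\le(\mu_1/\lambda)\PP\{V=n\}$ for $1\le n\le K$. Since $c(K-1)=c(K)=c_L<c(0)$, as $\mu_1\to0$ we have
$$
0<H-c_L=O(\mu_1^2),\qquad m-\ell_2=\mu_1\PP\{V>0\}\sim\mu_1 .
$$
No affine function behaves in this way. Thus $H$ is strictly convex in $\ell_2$.

If $G$ is strictly convex, so is its perspective $p\mapsto(1-p)G(p/(1-p))$. By \eqref{persp}, $J$ is therefore strictly convex in $p_2$. Also, $p_2$ is strictly increasing in $\ell_2$, and hence strictly decreasing in $\mu_1$.
\end{proof}

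\subsection{Properties of the solution}
Convexity in the overflow rate is in fact necessary for uniqueness.

\begin{lem}\label{L:nec}
For the continuous dam with continuous nonincreasing $c$, uniqueness holds if and only if $H$ is convex in $\ell_2$.
\end{lem}

\begin{proof}
Sufficiency was shown in the proof of Theorem \ref{T1}. For necessity, fix $j_1>0$ and regard $G=H+j_1\ell_1$ as a function of $y=\ell_2\ge0$. It is continuous and bounded below. By \eqref{easy} and Proposition \ref{P:der}, it is strictly decreasing.

Let $y(j)$ be the unique minimizer of $G(y)+jy$. By uniqueness and \eqref{coer}, $y(j)$ is continuous in $j>0$. For every $y$ in the range of $\ell_2$,
$$
G(y(j))+jy(j)\le G(y)+jy .
$$
Hence $\limsup_{j\to\infty}y(j)\le y$ and $\limsup_{j\to0}G(y(j))\le G(y)$. By the intermediate value theorem, every interior point of the range equals some $y(j)$. So $G$ has a supporting line at every interior point, and is convex. Now let $j_1\to0$.
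\end{proof}

Convexity also lets us treat several dams at once, which uniqueness for each dam alone would not.

\begin{cor}
Consider $n$ continuous dams with compound Poisson inputs, each satisfying the assumptions of Theorem \ref{T1}. Let their release rates $\mu^{(k)}\ge0$ be subject to $\sum_k\mu^{(k)}\le M$, where $M>0$. Then the total cost $\sum_kI^{(k)}$ has exactly one minimizer and no other local minimum. There is a price $y\ge0$ such that each optimal rate is the unique minimizer of $I^{(k)}+y\mu^{(k)}$.
\end{cor}

\begin{proof}
The feasible set is compact. Take the overflow rates as variables. The total cost is strictly convex in them, and each $\mu^{(k)}=m^{(k)}-C^{(k)}$ is convex. The constraint is strictly feasible, so a Lagrange multiplier $y$ exists.
\end{proof}

\begin{rem}
Theorem \ref{T1}(i) fails if negative jumps are allowed. Take $L=1$ and $c(x)=(\frac12-x)^+$. Let the net input be $Ct$ plus the difference of two independent Poisson processes of rate one. Each jump resets the level to $0$ or $1$, and $\ell_2=\E V+C^+\PP\{V=1\}$. At $C=0$, the left and right derivatives of $H$ are $0$ and $-\frac14$, and those of $\ell_2$ are $\frac14$ and $\frac34$. So $H$ is not convex in $\ell_2$.
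\end{rem}

\section{Example of linear costs}\label{S:lin}
A further question in \cite{A18} is when the critical load $\rho_1=1$ is optimal for a large dam. For linear costs it is answered there numerically. Formula \eqref{foc} gives an exact answer.

Assume Conditions \ref{C1} and \ref{C2} with $c(x)=\overline c-\Delta x$, where $\Delta\ge0$. At $C=0$, \eqref{ML} gives
$$
W_0(1)=\frac1{\Gamma(\alpha)},\qquad \PP\{V\le x\}=x^{\alpha-1},\qquad
\PP\{S_2\le x\}=\frac{\Gamma(\alpha)^2x^{2\alpha-2}}{\Gamma(2\alpha-1)}
$$
for $0\le x\le1$. By Theorem \ref{T1}(iii), the minimizer of $I_\alpha$ has the sign of
$$
j_1+\frac{(\alpha-1)\Delta}{(2\alpha-1)\Gamma(\alpha+1)}
-\frac{j_2\rho_2}{1-\rho_2}\left(\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}-1\right).
$$
The critical load is asymptotically optimal exactly when this expression vanishes.

In case (a) of Remark \ref{R:cond}, write $J_k=\hat\jmath_kL$, so that $j_k=\hat\jmath_kv/2$. The criterion becomes
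$$
\frac{\hat\jmath_2\rho_2}{1-\rho_2}=\hat\jmath_1+\frac{\Delta}{3v}.
$$
The example in \cite[Section 9]{A18} has $\hat\jmath_1=\Delta=v=1$ and $\rho_2=\frac12$. We obtain $\hat\jmath_2=\frac43$, and the numerical value reported there is about $1.34$.

\section{Proofs}\label{S:proofs}

\subsection*{\textsc{Proof of Lemma} \ref{L:bias}}
Write $F_i=\pi_0+\dots+\pi_i$, with $F_i=0$ for $i<0$, and let $*$ denote convolution of sequences. Fix $1\le n<K$. We must show that
\begin{equation}\label{goal}
(\pi*\pi)_{n+1}N_1(n)\ge\pi_{n+1}N_2(n).
\end{equation}
Both sides are homogeneous of degree three in $\pi_0,\dots,\pi_{n+1}$. So we may rescale these numbers to have $F_n=1$.

\smallskip
\emph{Step 1. Reduction.} Put $\theta=\pi_{n+1}$. By log-concavity, $\pi_i/F_{i-1}$ is nonincreasing. Hence
\begin{equation}\label{gi}
\pi_i=\theta F_{i-1}+g_i,\qquad g_i\ge0,\qquad 0\le i\le n+1,
\end{equation}
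and $g_0>0$. Let
$$
A=(\pi*F)_n,\qquad T=(g*F)_n>0,\qquad \gamma=g_0+\dots+g_n .
$$
Applying \eqref{gi} to each factor in turn gives
$$
(\pi*\pi)_{n+1}=\theta A+(g*\pi)_{n+1}\ge\theta(A+T).
$$
Relation \eqref{gi} also gives
$$
\theta\sum_{i<n}F_i=1-\gamma,\qquad
\theta\sum_{i<n}(\pi*F)_i=\theta(F*F)_{n-1}=A-T .
$$
Summation by parts then yields
$$
\theta N_1(n)=\theta n-1+\gamma,\qquad \theta N_2(n)=\theta nA-A+T .
$$
So \eqref{goal} follows from $(A+T)(\theta n-1+\gamma)\ge\theta nA-A+T$, that is, from
\begin{equation}\label{goal2}
\gamma\,(A+T)\ge(2-\theta n)\,T .
\end{equation}
This is trivial if $\theta n\ge2$. Assume from now on that $\theta n<2$.

\smallskip
\emph{Step 2. A probabilistic representation.} By \eqref{gi},
$$
F_k=\sum_{i\le k}g_i(1+\theta)^{k-i}.
$$
Since $F_n=1$, the formula $\PP\{Z=n-i\}=g_i(1+\theta)^{n-i}$ defines a random variable $Z$ on $\{0,\dots,n\}$, and $\gamma=\E(1+\theta)^{-Z}$.

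Let $Z_1,Z_2$ be independent copies of $Z$. Put $\xi=Z_1+Z_2-n$ and $\beta=\theta/(1+\theta)$. Then
\begin{align*}
T&=\sum_{i+j\le n}g_ig_j(1+\theta)^{n-i-j}=(1+\theta)^{-n}\,\PP\{\xi\ge0\},\\
A-T&=\theta\sum_{i+j\le n}g_ig_j(n-i-j)(1+\theta)^{n-1-i-j}\\
&=(1+\theta)^{-n}\beta\,\E[\xi;\,\xi\ge0].
\end{align*}
Let $x=\E Z\in[0,n]$. Jensen's inequality gives $\gamma\ge(1+\theta)^{-x}$. Moreover,
$$
\frac{A+T}{T}=2+\beta\,\E[\xi\mid\xi\ge0]\ge2+\beta\,\E\xi=2+\beta(2x-n).
$$
Thus \eqref{goal2} follows if we show that
\begin{equation}\label{goal3}
2+\beta(2x-n)\ge(2-\theta n)(1+\theta)^x,\qquad 0\le x\le n .
\end{equation}

\smallskip
\emph{Step 3. Proof of \eqref{goal3}.} The left side is affine in $x$ and the right side is convex, so it suffices to check the endpoints. At $x=0$ the inequality is $\beta\le\theta$.

At $x=n$, the coefficient of $\theta^k$ on the right is $2\binom nk-n\binom n{k-1}$. It equals $2$, $n$ and $-n$ for $k=0,1,2$, and it is nonpositive for $k\ge3$. So the right side is at most $2+n(\theta-\theta^2)\le2+n\beta$. \qed

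\subsection*{\textsc{Proof of Proposition} \ref{P:three}}
We begin with case (D) and keep the notation $F_i$. The quantity $D$ is linear in $c$ and vanishes for constant $c$. On $\{0,\dots,K\}$, a convex nonincreasing function is a constant plus a nonnegative combination of the functions $(u-x)^+$, $u=1,\dots,K$. So we may take $c(x)=(u-x)^+$.

\smallskip
\emph{Step 1. An auxiliary function.} Put $\tau=(b_1-b_2)/(1-a_2)\ge0$ and
$$
w(x)=\tau(1-F_{K-x})-b_1+\E(u-x-V)^+,\qquad x=0,\dots,K .
$$
Then $w(0)=0$ and $\E w(V)=\tau(1-a_2)-b_1+b_2=0$. Also,
\begin{equation}\label{wD}
\E[w(S_2);\,S_2\le K]=\tau(a_2-a_3)-a_2b_1+b_3=\frac{D}{1-a_2}.
\end{equation}

\smallskip
\emph{Step 2. The shape of $w$.} For $1\le x\le K$,
$$
w(x)-w(x-1)=F_{K-x+1}\left[\tau\,\frac{\pi_{K-x+1}}{F_{K-x+1}}-\frac{F_{u-x}}{F_{K-x+1}}\right].
$$
By log-concavity, the bracket is nondecreasing in $x$. The factor in front of it is positive and decreasing. So there is $x_0\ge0$ such that the increments of $w$ are negative and nondecreasing for $x\le x_0$, and nonnegative for $x>x_0$.

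Let $\phi(x)=w(x)/x$ for $x\ge1$. On $\{1,\dots,x_0\}$, $\phi$ is negative and nondecreasing, because $w$ is convex and decreasing on $\{0,\dots,x_0\}$ and $w(0)=0$. From $x_0$ on, $w$ is nondecreasing, so $\phi$ is nondecreasing as long as $w$ is negative. Hence, for each $n\in\{1,\dots,K\}$:
\begin{enumerate}
\item[(a)] if $\phi(n)<0$, then $\phi(x)\le\phi(n)$ for $1\le x\le n$;
\item[(b)] if $\phi(n)\ge0$, then $w(x)\ge0$ for $n\le x\le K$.
\end{enumerate}

It follows that
$$
\Theta_n:=\phi(n)N_1(n)+\sum_{x>n}w(x)\pi_x\ge0 .
$$
In case (b), all terms are nonnegative. In case (a), $\phi(n)N_1(n)\ge\sum_{x\le n}w(x)\pi_x$, so $\Theta_n\ge\E w(V)=0$.

\smallskip
\emph{Step 3. Conclusion in case} (D). Let $\Lambda_n=N_2(n)/N_1(n)$ for $n\ge1$, and $\Lambda_0=0$. For $0\le x\le K$,
$$
N_2(x)=\sum_{n=1}^K(\Lambda_n-\Lambda_{n-1})\,\mathbf 1\{x\ge n\}\,N_1(x).
$$
Take increments in $x$, multiply by $\phi(x)$, and sum over $x=1,\dots,K$. Since $w(0)=0$, this gives
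$$
\E[w(S_2);\,S_2\le K]=\sum_{n=1}^K(\Lambda_n-\Lambda_{n-1})\,\Theta_n .
$$
The sum is nonnegative by Lemma \ref{L:bias} and Step 2. By \eqref{wD}, $D\ge0$.

\smallskip
\emph{Step 4. Case} (C). Let $V^{(n)}=(\lceil(n+1)V/K\rceil-1)^+$. Then
$$
\PP\{V^{(n)}\le i\}=F\Bigl(\frac{(i+1)K}{n+1}\Bigr),\qquad i=0,\dots,n,
$$
so $V^{(n)}$ falls under case (D) with $n$ in place of $K$. Apply \eqref{three} to $V^{(n)}$ and the function $c(Kx/n)$. We have $KV^{(n)}/n\to V$, and none of $S_1,S_2,S_3$ has an atom at $K$. So all the quantities in \eqref{three} converge to those of $V$. \qed

\subsection*{\textsc{Proof of Theorem} \ref{T3}}
\emph{Part} (i), \emph{Brownian input.} We use the classical sign-change argument for the exponential kernel \cite{Ka}. Put $\zeta=2C/\sigma^2$. Then $\dd W_C(x)=(2/\sigma^2)\e^{\zeta x}\dd x$ and $\ell_2W_C(L)=\e^{\zeta L}$. For any constant $g$,
$$
(I(C)-g)\,W_C(L)=\int_{[0,L]}\e^{\zeta x}M(\dd x),
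$$
where
$$
M(\dd x)=j_1\delta_0(\dd x)+j_2\delta_L(\dd x)+\frac2{\sigma^2}(c(x)-g)\,\dd x .
$$

Take a critical point of $I$, and let $g$ be the value of $I$ there. At that point, $\int\e^{\zeta x}M(\dd x)=\int x\e^{\zeta x}M(\dd x)=0$. In particular, the set $\{c<g\}$ is not empty. Since $c$ is continuous and valley-shaped, this set is an interval with endpoints $x_1<x_2$. Therefore
$$
W_C(L)\frac{\dd^2I}{\dd\zeta^2}=\int_{[0,L]}(x-x_1)(x-x_2)\e^{\zeta x}M(\dd x)>0 .
$$
Every critical point is thus a strict local minimum, so there is at most one. A minimizer exists by \eqref{coer}.

\smallskip
\emph{Part} (i), \emph{input with jumps.} Suppose that uniqueness holds for all continuous nonincreasing $c$. By Lemma \ref{L:nec} and approximation, $\PP\{V\le x\}$ is convex in $\ell_2$ for every $x\in(0,L)$. Hence
$$
\eta=\lim_{x\uparrow L}\frac{\PP\{V>x\}}{L-x}
$$
is concave in $\ell_2$.

Now $\eta$ is the left derivative of $\log W_C$ at $L$. By \eqref{tilt} and log-concavity, for $0<C<\overline C$,
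$$
0\le\eta-\Phi\le\frac2L\log\frac{\widetilde W(L)}{\widetilde W(L/2)}\le-\frac2L\log\bigl(1-\e^{-\Phi L/2}\bigr).
$$
Together with \eqref{end}, this gives, as $\Phi\to\infty$,
$$
\eta=\Phi+O(\e^{-\Phi L/2}),\qquad \ell_2=\kappa(\Phi)+O(\e^{-\Phi L/2}).
$$

If $\sigma=0$, then $\eta/(1+\ell_2)\to\infty$. This is impossible, because a concave function lies below an affine one.

If $\sigma>0$, then $\ell_2\to\infty$. The function
$$
\ell_2-\frac{\sigma^2}2\eta=\kappa_0(\Phi)+O(\e^{-\Phi L/2})
$$
is convex in $\ell_2$ and is $o(\ell_2)$, so it is nonincreasing. Hence $\kappa_0(2\Phi)-\kappa_0(\Phi)=O(\e^{-\Phi L/2})$. But \eqref{kappa} gives
$$
\kappa_0(2\Phi)-\kappa_0(\Phi)\ge\frac{\bar\nu(1/\Phi)}{\Phi}\int_0^1(\e^{-y}-\e^{-2y})\,\dd y .
$$
Since $X$ has jumps, $\bar\nu(1/\Phi)$ is bounded away from zero for large $\Phi$. This is a contradiction.

\smallskip
\emph{Part} (ii). If $h$ is convex, Theorem \ref{T1} applies. Otherwise choose $L>0$ with $c''(0)=h''(L)<0$, and subtract a constant so that $c(0)=0$. Let $X$ have $\sigma^2=2$ and jumps of size $L$ at a small rate $\epsilon$. Then
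$$
s(\kappa(s)-C)=s^2+(\epsilon L-C)s-\epsilon+\epsilon\e^{-sL}.
$$
The reciprocal of this expression is the Laplace transform of $W_C$. Expanding it in powers of $\e^{-sL}$ shows that the last term does not affect $W_C$ on $[0,L]$. Write $C=\epsilon L+\epsilon\theta-1/\theta$ with $\theta>0$. The quadratic part has roots $\epsilon\theta$ and $-1/\theta$, so
$$
W_C(x)=\frac{\e^{\epsilon\theta x}-\e^{-x/\theta}}{\epsilon\theta+1/\theta},\qquad 0\le x\le L .
$$

Fix $\epsilon$ and let $\theta\to0$. By \eqref{stat},
$$
y:=\frac{\ell_2}{\epsilon}=\Bigl(2+\frac{\epsilon L^2}2\Bigr)\theta-\Bigl(\epsilon L+\frac{\epsilon^2L^3}6\Bigr)\theta^2+o(\theta^2)
$$
and
$$
H=\epsilon\theta\int_0^Lc(x)\e^{-\epsilon\theta(L-x)}\dd x
+\e^{-\epsilon\theta L}\bigl(c'(0)\theta+c''(0)\theta^2\bigr)+o(\theta^2).
$$
Eliminating $\theta$ gives $H=k_1(\epsilon)y+k_2(\epsilon)y^2+o(y^2)$ as $y\downarrow0$, where $k_2(\epsilon)\to c''(0)/4<0$ as $\epsilon\to0$. For small $\epsilon$, therefore, $H$ is not convex in $\ell_2$. By Lemma \ref{L:nec}, uniqueness fails. \qed

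\subsection*{\textsc{Proof of Theorem} \ref{T4}}
We pass to the limit through Laplace transforms, a standard method for scale functions; see, for example, \cite{LSZ}.

Suppose first that $(\rho_1(L)-1)/\varepsilon_L\to C\in\mathbb R$, possibly along a subsequence. The sequence $Q_n$ is nondecreasing, since Lemma \ref{L:queue} holds for every threshold. Put $z=\e^{-s/L}$. The expression in Condition \ref{C1} is monotone in $s$, so it converges locally uniformly. Hence
$$
\frac L{\varepsilon_L}\,(f(z)-z)\to s^\alpha-Cs .
$$

Let $s^{\alpha-1}>\max(C,0)$. For large $L$ we have $f(z)>z$. By convexity, $f(y)>y$ on $[0,z]$, so the series $Q(z)$ converges by Pringsheim's theorem. Moreover,
$$
\varepsilon_L(1-z)Q(z)\to\frac1{s^{\alpha-1}-C}.
$$
The left side is the Laplace--Stieltjes transform of $x\mapsto\varepsilon_LQ_{\lfloor xL\rfloor}$. The extended continuity theorem \cite[Section XIII.1]{F} gives $\varepsilon_LQ_{\lfloor xL\rfloor}\to W_C(x)$ for all $x\ge0$, with $W_C$ as in \eqref{ML}.

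For $0<x<1$,
$$
Q_{\lfloor xL\rfloor}\sum_{k\le(1-x)L}t_k\le\widetilde Q_L\le Q_L ,
$$
so $\varepsilon_L\widetilde Q_L\to W_C(1)$. Then \eqref{p12} gives
\begin{equation}\label{plim}
\frac{p_1}{\varepsilon_L}\to\frac1{W_C(1)},\qquad
\frac{p_2}{\varepsilon_L}\to\frac{\rho_2}{1-\rho_2}\Bigl(C+\frac1{W_C(1)}\Bigr).
\end{equation}
By Lemma \ref{L:queue}, $\sum_{i\le xL}q_i\to W_C(x)/W_C(1)$ for $0\le x\le1$. With Condition \ref{C2}, we conclude that $J\to I_\alpha(C)$.

Next, take any loads along which $J$ is bounded above. Then $p_1$ and $p_2$ are $O(\varepsilon_L)$. The second identity in \eqref{p12} can be written as
$$
(\rho_1-1)(\rho_2-p_2)=(1-\rho_2)p_2-\rho_2p_1 .
$$
So $(\rho_1(L)-1)/\varepsilon_L$ is bounded. Passing to convergent subsequences now proves the first two assertions. The assertions on uniqueness follow from Theorems \ref{T1} and \ref{T3}(i), because the limiting input is Brownian for $\alpha=2$ and has jumps for $\alpha<2$. \qed

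\begin{rem}
For $\alpha=2$ and $C>0$, \eqref{plim} agrees with \cite[Theorem 4.13]{A18} after rescaling $C$. For $C<0$ it corrects \cite[Theorem 4.15]{A18}, whose expression for $Lp_1$ diverges as $C\uparrow0$.
\end{rem}

\end{document}
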